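\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\ad}{ad}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Controllability of arbitrarily many spheres]{Controllability of well-separated spheres in a viscous fluid, with a separation threshold independent of their number}
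\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One externally driven sphere is used to steer the positions of $M$ passive spheres in an unbounded Stokes fluid. All spheres have radius $a$, and their centers must stay at mutual distances greater than $R$. For the far-field model and every $M$, we prove that the system is controllable if and only if $R\geq 3a/2$; in this range its maximal degree of nonholonomy lies between $M/2+2$ and $4M-1$. For the full Stokes equations, with no approximation of the hydrodynamic interactions, we prove controllability for $R\geq\kappa a$. The constant $\kappa$, which we do not compute, is independent of $M$.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}
A microparticle dragged by optical tweezers or by a magnetic field sets the surrounding fluid in motion, and with it all the other suspended particles. It is natural to ask how many of these can be placed at will by using only the three components of its velocity, and how far apart they have to be.

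Walker, Ishimoto, Gaffney, and Moreau \cite{Walker} studied this question with the tools of geometric control theory, both for spheres and for tracers. For two spheres they reduced the rank condition to a determinant, which they evaluated numerically for the full interactions and explicitly in the far-field approximation. In the far-field model, Zoppello, Shum, and Morandotti \cite{ZSM} proved that one active particle controls one or two passive ones, when the radius $a$ is small compared with the separation $R$. Shum, Zoppello, Astwood, and Morandotti \cite{SZAM} gave a constructive proof. They pointed to the case of an arbitrary number of passive particles, to which their strategy does not readily extend. Control of many particles through a single one is known for point vortices \cite{DG} and for a broad class of singular interactions \cite{MNR}. Those systems are driven by a drift, and the general mechanism of \cite{MNR} brings the controlled particle arbitrarily close to the others, which a separation constraint forbids.

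In the first part of this paper we settle the far-field problem for every number $M$ of passive particles and every $R$ (Theorem~\ref{thm:far}). The system is controllable exactly when $R\geq3a/2$. In this range Lie brackets of length at most $4M-1$ suffice at every configuration, and linear growth in $M$ cannot be avoided. We start from the observation, used for two particles in \cite{SZAM}, that the first bracket is a rotation whose speed decreases with the distance. The degeneracy at distance $3a/2$ already appears in the determinant of \cite{Walker}.

In the second part we remove the far-field approximation. For identical rigid spheres coupled through the full Stokes equations, we prove that the positions are controllable whenever $R\geq\kappa a$, with one constant $\kappa$ for all $M$ (Theorem~\ref{thm:full}). The result thus covers arbitrarily large clouds at a fixed small volume fraction. A perturbation argument based on the far-field theorem would instead give a threshold depending on $M$ and on the configuration. We do not decide the range $2a\leq R<\kappa a$, and we consider neither the orientations of the spheres nor the kinetic limit studied in \cite{ZSM}.

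As was done for swimmers in \cite{ADHLM}, we use analyticity to carry the rank condition along trajectories from a region where it can be checked. Two difficulties arise. First, an isolated sphere that describes a closed loop gives no net impulse to the fluid, and this restricts the flows it can produce at a distance. We show that the restriction disappears when the sphere takes one passive particle along, and that such a pair controls any sufficiently distant cluster. This step uses duality arguments of Runge type, in the spirit of \cite{GH,Kolumban}. Second, the pair must leave an arbitrarily large cloud without causing collisions. For this we prove a weighted estimate that is uniform in $M$. The idea of obtaining such uniformity from Calder\'on--Zygmund theory comes from \cite{HW,Hofer}.

\section{Preliminaries}
Let $\Omega\subseteq\R^n$ be open and connected, and let $g_1,\dots,g_m$ be smooth vector fields on $\Omega$. We consider the system
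\begin{equation}\label{affine}
\dot q=\sum_{k=1}^m u_k\,g_k(q)
\end{equation}
with bounded measurable controls, and we set $[f,g]=(f\cdot\nabla)g-(g\cdot\nabla)f$. The \emph{length} of an iterated bracket is the number of fields occurring in it, so that the $g_k$ have length one.

\begin{definition}
System \eqref{affine} is \emph{controllable} in $\Omega$ if any two points of $\Omega$ are joined by a trajectory contained in $\Omega$. The \emph{rank condition} holds at $q$ if, for some $s$, the brackets of length at most $s$ span $\R^n$ at $q$. The least such $s$ is the \emph{degree of nonholonomy} at $q$.
\end{definition}

The rank condition is open. It is unaffected by changes of coordinates and by invertible linear changes of the control that depend smoothly on the state. We shall use three classical results.

\begin{theorem}[{Chow--Rashevskii, see \cite[Chapter~5]{AS} and \cite[Chapter~3]{ABB}}]\label{Chow}
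If the rank condition holds at every point of $\Omega$, then \eqref{affine} is controllable in $\Omega$, in any prescribed time. Moreover, the infimum of $\|u\|_{L^\infty}$ over the controls that join two points in unit time is a continuous function of the two points.
\end{theorem}

\begin{theorem}[{Nagano \cite{Nagano}, see also \cite[Chapter~5]{AS}}]\label{Nagano}
If the $g_k$ are real analytic, then the dimension of the space spanned at $q$ by all their iterated brackets, the $g_k$ included, is constant along every trajectory of \eqref{affine}.
\end{theorem}

\begin{theorem}[{Stein \cite{Stein}}]\label{Stein}
Let $\mathcal K$ be a Fourier multiplier on $\R^3$ whose symbol is smooth away from the origin and homogeneous of degree zero. If $1<p<\infty$ and $-3/p<\beta<3-3/p$, then $\||z|^\beta\mathcal Kf\|_{L^p}\leq C\||z|^\beta f\|_{L^p}$.
\end{theorem}

\section{The model}
We consider $1+M$ spheres of radius $a$ in a fluid of viscosity $\mu$ that fills the rest of $\R^3$ and is at rest at infinity. Inertia is neglected. The \emph{active} sphere has center $x=y_0$, and its velocity $u$ is the control. The \emph{passive} spheres have centers $y_1,\dots,y_M$ and are force-free. All spheres are torque-free. We write
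\[
q=(y_0,\dots,y_M),\qquad d_j=y_j-x,\qquad r_j=|d_j|,\qquad B_j=B(y_j,a).
\]
Except in the statements of the two main theorems, we use units in which $a=1$ and $6\pi\mu=1$. The Stokeslet is then
\[
\G(d)=\frac34\Big(\frac{\Id}{r}+\frac{d\otimes d}{r^3}\Big),\qquad r=|d|.
\]

Let $\D v$ denote the symmetric gradient of $v$. Let $H$ be the Hilbert space of divergence-free fields $v\in L^6(\R^3;\R^3)$ with $\nabla v\in L^2$, with the scalar product $(v,\phi)_H=2\mu\int\D v:\D\phi$. If the closed balls are disjoint, let $H_q$ be the subspace of the fields that are rigid motions in each $B_j$. The Stokes flow with no-slip conditions generated by forces $F_0,\dots,F_M$ on torque-free spheres is the unique $v\in H_q$ such that
\begin{equation}\label{weak}
(v,\phi)_H=\sum_j F_j\cdot\phi(y_j)\qquad\text{for all }\phi\in H_q.
\end{equation}
The velocities of the centers are $U_j=v(y_j)=\sum_k\M_{jk}(q)F_k$. The mobility matrix $\M=(\M_{jk})$ is symmetric and positive definite. Only $F=F_0$ is nonzero in our setting, so the \emph{full system} is
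\begin{equation}\label{full}
\dot x=u,\qquad \dot y_j=\M_{j0}(q)\M_{00}(q)^{-1}u,\qquad j=1,\dots,M.
\end{equation}
Keeping the leading order in the inverse distances gives the \emph{far-field system} of \cite{SZAM,ZSM},
\begin{equation}\label{far}
\dot x=u,\qquad \dot y_j=\G(d_j)u,\qquad j=1,\dots,M.
\end{equation}
We impose the same constraint as in those papers.

\begin{definition}
For $R>0$, the set of \emph{well-separated} configurations is
\[
\cS_R^{1+M}=\{q\in\R^{3(1+M)}:\ |y_i-y_j|>R\text{ for }0\leq i<j\leq M\}.
\]
\end{definition}

This set is open, and it is stable under dilations by factors greater than one. Any two of its points are joined by a path of configurations of distinct points, and a large dilate of that path lies in $\cS_R^{1+M}$. Hence the set is connected.

\section{Controllability in the far field}

\begin{theorem}\label{thm:far}
Let $M\geq1$ and $R>0$. System \eqref{far} is controllable in $\cS_R^{1+M}$ if and only if $R\geq3a/2$. In that case the degree of nonholonomy is at most $4M-1$ at every point of $\cS_R^{1+M}$, and it is at least $M/2+2$ when the passive particles lie on a half-line issuing from the active one.
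\end{theorem}

\begin{proof}
In the coordinates $(x,d_1,\dots,d_M)$ the system reads $\dot x=u$, $\dot d_j=f_u(d_j)$, where $f_e(d)=\G(d)e-e$. A bracket of length at least two has no $x$-component, and its $d_j$-component is the same bracket of the fields $f_e$, evaluated at $d_j$. Set
\[
L_\omega(d)=\omega\times d,\qquad \alpha(r)=1-\frac{3}{2r},\qquad \psi(r)=\frac{3}{2r^3}\Big(1-\frac{9}{8r}\Big).
\]
A direct computation gives
\begin{equation}\label{identities}
\begin{aligned}
f_e\cdot d&=-\alpha(r)\,e\cdot d, &\qquad [f_e,f_{e'}]&=\psi L_{e\times e'},\\
[f_e,L_\omega]&=f_{\omega\times e}, & [L_\omega,L_{\omega'}]&=-L_{\omega\times\omega'},
\end{aligned}
\end{equation}
and $\psi'=-9\alpha/(2r^4)$. In particular $\alpha>0$, $\psi>0$, and $\psi'<0$ for $r>3/2$.

\smallskip
\emph{Step 1: necessity.} By \eqref{identities}, the fields $f_e$ are tangent to the sphere $r=3/2$, so the condition $r_1=3/2$ is preserved by every control. If $R<3/2$, it holds at some but not all points of $\cS_R^{1+M}$, and the system is not controllable.

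\smallskip
\emph{Step 2: the upper bound.} Let $R\geq3/2$ and $q\in\cS_R^{1+M}$. Suppose that $\xi_1,\dots,\xi_M\in\R^3$, not all zero, satisfy
\begin{equation}\label{annih}
\sum_j\xi_j\cdot W(d_j)=0
\end{equation}
for every bracket $W$ of the fields $f_e$ of length between $2$ and $4M-1$. We derive a contradiction. This proves the upper bound, and controllability follows from Theorem~\ref{Chow}.

Group the indices with $\xi_j\neq0$ according to the value of $r_j$, and call these values $\rho_1,\dots,\rho_n$. Number them so that the group $J$ of radius $\rho_1$ has the least cardinality, say $m$. Then $nm\leq M$. For $0\leq k\leq m-1$, the radial function
\[
\phi_k=\psi\,\big(\psi-\psi(\rho_1)\big)^k\prod_{i=2}^n\big(\psi-\psi(\rho_i)\big)^{m+1}
\]
vanishes to order exactly $k$ at $\rho_1$, and to order $m+1$ at the other $\rho_i$.

Since $L_\omega$ annihilates radial functions, \eqref{identities} shows by induction that $\psi^iL_\omega$ is a combination of brackets of length $2i$, for all $i\geq1$ and all $\omega$. Therefore, for $0\leq s\leq m$, the field
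\begin{equation}\label{leibniz}
\ad_{f_e}^s(\phi_kL_\omega)=\sum_{i=0}^s\binom si\big((f_e\cdot\nabla)^i\phi_k\big)\ad_{f_e}^{s-i}L_\omega
\end{equation}
is a combination of brackets of length at least $2$ and at most
\[
2(nm+n-1)+m=4nm-1-(2n-1)(m-1)\leq4M-1.
\]
So it satisfies \eqref{annih}. It vanishes on the spheres of radii $\rho_2,\dots,\rho_n$. On the sphere of radius $\rho_1$ we have $(f_e\cdot\nabla)^i\phi_k=0$ for $i<k$, and
\[
(f_e\cdot\nabla)^k\phi_k=c_k(e\cdot d)^k,\qquad c_k=\phi_k^{(k)}(\rho_1)\big(-\alpha(\rho_1)/\rho_1\big)^k\neq0.
\]

Choose $e$ parallel to none of the $d_j$ and such that the numbers $e\cdot d_j$ are distinct. Taking $s=k$ in \eqref{leibniz}, with $\omega$ arbitrary, we obtain
\[
\sum_{j\in J}(e\cdot d_j)^k\,d_j\times\xi_j=0,\qquad k=0,\dots,m-1.
\]
This Vandermonde system gives $\xi_j=\lambda_jd_j$ for $j\in J$. Now take $s=k+1$. The term $i=k+1$ of \eqref{leibniz} is orthogonal to $d$. The term $i=k$ equals $(k+1)c_k(e\cdot d)^kf_{\omega\times e}$ on the sphere of radius $\rho_1$. The first identity in \eqref{identities} then yields
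\[
\sum_{j\in J}(e\cdot d_j)^k\,\lambda_j\,e\times d_j=0,\qquad k=0,\dots,m-1.
\]
Hence $\lambda_j=0$ for $j\in J$, which is a contradiction.

\smallskip
\emph{Step 3: the lower bound.} After a rotation, let $d_j=r_je_1$. Each $f_e$ is the sum of a constant field and of a field homogeneous of degree $-1$. A bracket of length $k\geq2$ is thus a sum of homogeneous fields of degrees $-k,\dots,-(2k-1)$. Consider its first component at $re_1$, as a function of $r>0$. It vanishes identically if $k=2$, and it always vanishes at $r=3/2$, by the tangency noted in Step~1. For $2\leq k\leq s$, these functions therefore lie in the space of the combinations of $r^{-3},\dots,r^{-(2s-1)}$ that vanish at $3/2$, which has dimension $2s-4$.

If the brackets of length at most $s$ span the tangent space, those of lengths $2,\dots,s$ span all directions with zero $x$-component. The functions above must then take arbitrary values at $r_1,\dots,r_M$, so that $2s-4\geq M$.
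\end{proof}

\section{Controllability with full hydrodynamic interactions}

\begin{theorem}\label{thm:full}
There is an absolute constant $\kappa>2$ with the following property. For every $M\geq1$ and every $R\geq\kappa a$, system \eqref{full} satisfies the rank condition at every point of $\cS_R^{1+M}$. Consequently, for all $q^\circ,q^f\in\cS_R^{1+M}$ and all $T>0$, there is a control $u\in L^\infty([0,T];\R^3)$ that steers $q^\circ$ to $q^f$ along a trajectory contained in $\cS_R^{1+M}$.
\end{theorem}

Since $\M_{00}$ is invertible, we take the force $F$ as the control from now on. The control fields are
\[
g_k(q)=\big(\M_{j0}(q)e_k\big)_{j=0,\dots,M},\qquad k=1,2,3,\qquad q\in\cS_2^{1+M}.
\]
We first prove the rank condition when the active particle and one passive particle are far from all the others. We then show that such a configuration can be reached from any well-separated one.

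\subsection{Representation of the flow}
Let $B$ be the unit ball and let $X=\{\D\phi|_B:\phi\in H\}\subset L^2(B;\R^{3\times3}_{\rm sym})$. Every divergence-free field in $H^1(B)$ extends to an element of $H$ supported in any given larger concentric ball (see \cite[Chapter~III]{Galdi}). Together with Korn's inequality, this shows that $X$ is closed. After identifying each $B_j$ with $B$ by translation, it also shows that
\[
\Lambda\colon H\to X^{1+M},\qquad \Lambda\phi=(\D\phi|_{B_j})_j,
\]
is onto. Its kernel is $H_q$, and $\Gamma=\Lambda\Lambda^*$ is invertible. The adjoint is
\begin{equation}\label{wj}
\Lambda^*\sigma=\sum_jw_j,\qquad w_j=-\G*\Div\sigma_j,
\end{equation}
where $\sigma_j$ is placed on $B_j$ and extended by zero.

Let $\nu_j$ be the uniform probability measure on $\partial B_j$, and let $v^F=\sum_j\G*(F_j\nu_j)$. The solution of \eqref{weak} is the orthogonal projection of $v^F$ onto $H_q$. Thus
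\begin{equation}\label{repr}
v=v^F+\Lambda^*\sigma,\qquad \sigma=-\Gamma^{-1}\Lambda v^F,\qquad U_j=\int v\dd\nu_j.
\end{equation}
By Stokes' law, $\G*(e\nu_j)=e$ in $B_j$ for every $e\in\R^3$. This field is therefore orthogonal to $w_j$, which means that
\begin{equation}\label{self}
\int w_j\dd\nu_j=0.
\end{equation}

\begin{lemma}\label{lem:smooth}
The matrix $\M$ is real analytic on $\cS_2^{1+M}$. Split the particles into two groups, and let $\theta/\eps$, with $|\theta|=1$ and $\eps>0$, be the difference between a chosen center of the first group and a chosen center of the second. Regard $\Gamma^{-1}$, $\sigma$, and $\M$ as functions of $\theta$, of $\eps$, and of the relative positions within each group. Then they extend smoothly to $\eps=0$, where they coincide with the corresponding quantities for the two groups in isolation.
\end{lemma}

\begin{proof}
In \eqref{repr} and in $\Gamma$, the terms that involve a single sphere do not depend on $q$. The terms that couple spheres $i\neq j$ are integrals with kernels $\partial^\gamma\G(y_i-y_j+\eta-\eta')$, where $|\eta|,|\eta'|\leq1$ and $|\gamma|\leq2$. These are analytic in $q$, uniformly in $\eta,\eta'$. If $i$ and $j$ belong to different groups, the kernel has the form $\eps^{1+|\gamma|}\partial^\gamma\G(\pm\theta+\eps b)$, where $b$ is linear in $\eta$, $\eta'$, and the relative positions within the groups. It is smooth up to $\eps=0$ and vanishes there. At $\eps=0$ the operator $\Gamma$ is thus the direct sum of the invertible operators of the two groups. Since inversion of operators is analytic, the lemma follows.
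\end{proof}

\subsection{One active and one passive particle}
For an isolated pair, write $d=y_1-x$ and $r=|d|$, and denote the control fields by $h_1,h_2,h_3$. We use the classical expansions (see \cite{Batchelor} or \cite[Chapter~8]{KK})
\begin{equation}\label{pairexp}
\M_{10}=\G(d)+O(r^{-2}),\qquad \M_{00}=\Id-\frac{15}{4}\,\frac{d\otimes d}{r^6}+O(r^{-5}).
\end{equation}
By Lemma~\ref{lem:smooth}, the remainders are $r^{-2}$ and $r^{-5}$ times functions that are smooth in $(d/r,1/r)$ up to $1/r=0$. They can therefore be differentiated.

\begin{lemma}\label{lem:pair}
There is $K\geq5$ such that, for an isolated pair with $|d|\geq K$, the brackets of $h_1,h_2,h_3$ of length at least two span $\R^6$, and $|\M_{00}-\Id|+|\M_{10}|\leq1/4$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{pairexp}. Add to the state the impulse $I\in\R^3$, with $\dot I=F$. The new control fields are $(h_k,e_k)$, and their brackets of length at least two have no $I$-component. So it suffices to prove the rank condition in $\R^9$ for large $|d|$.

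For large $\lambda$, use the coordinates $d'=d/\lambda$, $y'=-y_1$, $I'=\lambda^3(x-I)$, and take $b=\dot d'$ as the control. Then $F=-\lambda(\Id+O(1/\lambda))b$. By \eqref{pairexp}, as $\lambda\to\infty$ the system converges on $\{1/2<|d'|<2\}$, with all derivatives, to
\[
\dot d'=b,\qquad \dot y'=\G(d')b,\qquad \dot I'=\frac{15}{4}\,\frac{d'\otimes d'}{|d'|^6}\,b.
\]
For the limit system, the bracket of the fields given by $b=e$ and $b=e'$ is
\[
\Big(0,\ -\frac{3}{2}\,\frac{\omega\times d'}{|d'|^3},\ -\frac{15}{4}\,\frac{\omega\times d'}{|d'|^6}\Big),\qquad\omega=e\times e',
\]
and further brackets produce all its derivatives with respect to $d'$. Suppose that a covector $(0,\xi,\zeta)$ annihilates all of them at one point. By analyticity,
\[
2|d'|^{3}\,d'\times\xi+5\,d'\times\zeta=0\qquad\text{for all }d'\neq0,
\]
whence $\xi=\zeta=0$. The limit system thus satisfies the rank condition. All fields depend only on $d'$, and the unit sphere is compact. Hence the rank condition holds on $\{|d'|=1\}$ for all sufficiently large $\lambda$.
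\end{proof}

\subsection{A pair far from the other particles}
Let $M\geq2$. In this subsection we call the spheres $2,\dots,M$ the \emph{cluster}, and we describe its shape by $Y=(y_j-y_2)_{j\geq2}$. We only assume that its closed balls are disjoint. We use the space variable $\zeta=z-y_2$.

Let $P$ be a smooth divergence-free field near the balls of the cluster. With the operators $\Lambda,\Gamma$ of the isolated cluster, set
\[
V[P]=\Big(\int(P+w)\dd\nu_j\Big)_{j=2,\dots,M},\qquad w=-\Lambda^*\Gamma^{-1}\Lambda P.
\]
When $P$ is a Stokes flow, these are the velocities of the force-free cluster placed in that flow. We call $P$ a \emph{Stokes polynomial} if it is a divergence-free polynomial field and $\Delta P$ is a gradient. The homogeneous Taylor terms of a Stokes flow are Stokes polynomials.

\begin{lemma}\label{lem:span}
\textup{(a)} For every shape $Y$, the vectors $V[P]$, with $P$ a homogeneous Stokes polynomial, span $\R^{3(M-1)}$.

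\textup{(b)} Let $\theta\neq0$ and $m\geq0$. The Taylor polynomials of degree $m$ at $\zeta=0$ of the fields $(\partial^\beta\G)(\zeta-\theta)e_k$, with $\beta$ any multi-index and $k=1,2,3$, span the Stokes polynomials of degree at most $m$.
\end{lemma}

\begin{proof}
(a) Let $\xi=(\xi_j)$ be orthogonal to all these vectors. By \eqref{repr}, the flow generated by the forces $\xi_j$ on the isolated cluster is $v=\G*f$, with $f=\sum_j(\xi_j\nu_j-\Div\sigma_j)$. Since $P+w$ is rigid in each ball, $\langle f,P+w\rangle=\xi\cdot V[P]$. Moreover $\langle f,w\rangle=(v,w)_H=0$, because $v\in\ker\Lambda$ and $w$ is in the range of $\Lambda^*$. Hence $f$ annihilates all Stokes polynomials.

For large $|\zeta'|$, the Taylor series at the origin of $\G(\cdot-\zeta')e_k$ converges in $C^1$ near the cluster. Therefore $v(\zeta')=0$. By analyticity, $v$ vanishes in the whole fluid domain, which is connected. Its traces on the spheres vanish, so $v=0$ in the balls too. Since the mobility matrix is positive definite, $\xi=0$.

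(b) A linear form on the Stokes polynomials of degree at most $m$ is represented by a distribution $f$ of order at most $m$ supported at the origin. If the form vanishes on the given Taylor polynomials, then all derivatives of $v=\G*f$ vanish at $\theta$. By analyticity, $v$ is supported at the origin. We have $f=-\mu\Delta v+\nabla\pi$ and $\Div v=0$. The pressure $\pi$ is constant away from the origin, so we may take it supported at the origin as well. For a Stokes polynomial $P$ we get
\[
\langle f,P\rangle=-\mu\langle v,\Delta P\rangle-\langle\pi,\Div P\rangle=0.
\]
Thus the form is zero.
\end{proof}

We now write $d=y_1-x$ and $x-y_2=\theta/\eps$, with $|\theta|=1$ and $\eps>0$. Up to translations, a configuration is described by $(d,Y,\theta,\eps)$.

\begin{proposition}\label{prop:far}
Let $|d^\circ|>K$, let $|\theta^\circ|=1$, and let $Y^\circ$ be the shape of a cluster of disjoint closed balls. Then $g_1,g_2,g_3$ satisfy the rank condition whenever $\eps>0$ and $(d,Y,\theta,\eps)$ is sufficiently close to $(d^\circ,Y^\circ,\theta^\circ,0)$.
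\end{proposition}

\begin{proof}
The degrees of freedom of the cluster respond at different orders in $\eps$. We keep track of these orders through a module of vector fields.

\smallskip
\emph{Step 1: the module.} Let $\cO$ be the ring of germs at $(d^\circ,Y^\circ,\theta^\circ,0)$ of smooth functions of $(d,Y,\theta,\eps)$, $\eps\geq0$. Let $\cV$ be the set of vector fields whose components in the coordinates $y_0,\dots,y_M$ belong to $\cO$. Viewing $Z\in\cV$ as a derivation, we have
\begin{equation}\label{deriv}
Z\eps\in\eps^2\cO,\qquad Z\theta_l\in\eps\cO,\qquad Z\cO\subset\cO.
\end{equation}

We regard $V[P]$ as a vector field with zero components along $y_0$ and $y_1$. A \emph{word} is an iterated bracket $W$ of fields $V[P_1],\dots,V[P_s]$, where $s\geq1$ and the $P_i$ are homogeneous Stokes polynomials. Its components depend only on $Y$. We set
\[
\widehat W=\eps^{1+\deg P_1+\dots+\deg P_s}\,W.
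\]
Let $\cE\subset\cV$ be the $\cO$-module generated by all the $\widehat W$ and by the six coordinate fields of $y_0$ and $y_1$. By Lemma~\ref{lem:span}(a), for all sufficiently large $m$,
\begin{equation}\label{contains}
\eps^{m+1}\cV\subset\cE.
\end{equation}
If $\partial$ is one of the six coordinate fields, then \eqref{deriv} gives
\begin{equation}\label{gen}
[\partial,\widehat W]\in\eps\cE,\qquad [\widehat W,\widehat{W'}]\in\eps\,\widehat{[W,W']}+\eps^2\cE.
\end{equation}
Hence $\cE$ is a Lie algebra and $\eps\cE$ is an ideal in it. We write $Z\equiv Z'$ if $Z-Z'\in\eps\cE$.

Call $S\in\cE$ \emph{central} if $[S,\cE]\subset\eps\cE$. The fields $\widehat W$ are central, and so are the translations of the pair,
\[
\tau_l=\partial_{y_{0,l}}+\partial_{y_{1,l}},\qquad l=1,2,3.
\]
Indeed, their brackets with the generators lie in $\eps\cE$ by \eqref{gen}, and they map $\cO$ into $\eps\cO$. For $\tau_l$ the latter holds because it annihilates $d$ and $Y$. By \eqref{deriv}, centrality is preserved by sums, by multiplication by smooth functions of $\theta$, and by addition of elements of $\eps\cE$.

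\smallskip
\emph{Step 2: the control fields.} Let $\Phi$ be a Stokes flow in $B(0,1/2)$ that depends smoothly on $(d,Y,\theta,\eps)$, and let $\Phi_n$ be its Taylor term of degree $n$ at the origin. Taylor's formula and \eqref{contains} give, for all sufficiently large $m$,
\begin{equation}\label{taylor}
S[\Phi]\coloneqq V[\eps\Phi(\eps\,\cdot)]\equiv\sum_{n=0}^m\eps^{n+1}V[\Phi_n],
\end{equation}
because the remainder lies in $\eps^{m+2}\cV$. Thus $S[\Phi]\in\cE$, and its class modulo $\eps\cE$ depends only on $\Phi|_{\eps=0}$. By \eqref{taylor}, the fields
\[
S_{\beta,k}\coloneqq S\big[(\partial^\beta\G)(\cdot-\theta)e_k\big]=\eps^{-|\beta|}\,V\big[(\partial^\beta\G)(\cdot+y_2-x)e_k\big]
\]
are central. Differentiating the last expression with respect to $x$, we find
\begin{equation}\label{raise}
\eps^{-1}[\tau_l,S_{\beta,k}]=|\beta|\,\theta_l\,S_{\beta,k}-S_{\beta+e_l,k}.
\end{equation}

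Now apply the force $e_k$ to the active particle of the whole system. By \eqref{repr}, the velocities of the cluster are exactly $V[v'(y_2+\cdot)]$, where $v'=\G*(e_k\nu_0)+w_0+w_1$. By the homogeneity of $\G$, we have $v'(y_2+\zeta)=\eps\Phi(\eps\zeta)$, where
\[
\begin{split}
\Phi(\zeta)={}&\frac1{4\pi}\int_{\partial B}\G(\zeta-\theta-\eps\eta)e_k\dd\eta\\
&-\eps\sum_{i=0}^1\sum_{l=1}^3\int_B(\partial_l\G)\big(\zeta-\theta-\eps(y_i-x+\eta)\big)\sigma_i(\eta)e_l\dd\eta.
\end{split}
\]
By Lemma~\ref{lem:smooth}, $\Phi$ is smooth up to $\eps=0$, where it equals $\G(\cdot-\theta)e_k$. By the same lemma, the velocities of particles $0$ and $1$ differ from $h_k$ by elements of $\eps\cO$. Therefore $g_k\in\cE$ and
\begin{equation}\label{gk}
g_k\equiv h_k+S_{0,k}.
\end{equation}

\smallskip
\emph{Step 3: a rule for brackets.} Let $\cL$ be the set of those $Z\in\cE$ such that, for some $n\geq0$, the field $\eps^nZ$ is an $\cO$-linear combination of the $g_k$ and their iterated brackets. It is a submodule of $\cE$, and by \eqref{deriv} it is closed under brackets. Set $\cL'=\cL+\eps\cE$. We claim that
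\begin{equation}\label{rule}
S,S'\in\cL'\text{ central}\quad\Longrightarrow\quad\eps^{-1}[S,S']\in\cL'.
\end{equation}
Indeed, choose $Z,Z'\in\cE$ such that $S+\eps Z$ and $S'+\eps Z'$ belong to $\cL$. By centrality and \eqref{deriv}, the bracket of these two fields belongs to $[S,S']+\eps^2\cE\subset\eps\cE$. Dividing it by $\eps$ gives an element of $\cL$ that is congruent to $\eps^{-1}[S,S']$.

\smallskip
\emph{Step 4: conclusion.} By \eqref{gk} and the centrality of $S_{0,k}$, every bracket of the $g_k$ of length at least two is congruent to the same bracket of the $h_k$. By Lemma~\ref{lem:pair}, $\cL'$ therefore contains the six coordinate fields of the pair. It thus contains $\tau_l$ and $h_k$, and hence $S_{0,k}$, by \eqref{gk}. By \eqref{raise}, \eqref{rule}, and induction, it contains every $S_{\beta,k}$.

Let $P$ be a homogeneous Stokes polynomial, and take $m\geq\deg P$ in \eqref{taylor}. By Lemma~\ref{lem:span}(b), $P$ is the Taylor polynomial of degree $m$ of a finite combination of the fields $(\partial^\beta\G)(\cdot-\theta)e_k$. The coefficients can be chosen smooth in $\theta$ near $\theta^\circ$. So $\widehat{V[P]}\in\cL'$. By \eqref{gen}, \eqref{rule}, and induction on the length, $\widehat W\in\cL'$ for every word $W$.

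We have shown that $\cE=\cL+\eps\cE$. Fix $m$ as in \eqref{contains}. By iteration,
\[
\eps^{m+1}\cV\subset\cE=\cL+\eps^{m+2}\cE\subset\cL+\eps^{m+2}\cV.
\]
Hence each of the $3(1+M)$ coordinate fields differs by $O(\eps)$ from a field in $\eps^{-m-1}\cL$. For small $\eps>0$ these fields form a basis, and their values lie in the span of the $g_k$ and their brackets.
\end{proof}

\subsection{Estimates independent of the number of particles}
From now on, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $M$.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $\ell_0$ such that the following holds for $\ell\geq\ell_0$. Let either $\cA=\{0\}$, or $\cA=\{0,1\}$ with $4\leq r_1\leq\ell/8$. Let $\cB$ be the set of the remaining indices, and assume that the points $x$ and $y_j$, $j\in\cB$, are at mutual distances at least $\ell$. Let $U_j$ be the velocities produced by a force $F$ on the active particle, and let $U_j^\cA$ be those produced when the spheres in $\cB$ are absent. Then
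\begin{gather}
|U_j-U_j^\cA|\leq C|F|/\ell\quad(j\in\cA),\qquad |U_j|\leq C|F|/\ell\quad(j\in\cB),\label{slow}\\
|U_i-U_j|\leq C|F|\,\ell^{-1/2}\big(r_i^{-3/2}+r_j^{-3/2}\big)|y_i-y_j|\qquad(i,j\in\cB).\label{strain}
\end{gather}
\end{lemma}

\begin{proof}
Let $|F|=1$ and $x=0$. Let $v$ and $v^\cA$ be the flows with and without the spheres in $\cB$. By \eqref{repr}, $v-v^\cA=\sum_jw_j$, where the $w_j$ have the form \eqref{wj} for suitable $\sigma_j\in X$. Let $w_\cA$ and $w_\cB$ be the partial sums over $\cA$ and $\cB$, and set
\[
s_j=\|\sigma_j\|_{L^2},\qquad s_\cA=\sum_{j\in\cA}s_j,\qquad \Sigma=\Big(\sum_{j\in\cB}\big(r_j^{3/2}s_j\big)^8\Big)^{1/8}.
\]
By Lemma~\ref{lem:smooth} and compactness, the operator $\Gamma^{-1}$ of the isolated group $\cA$ is bounded by an absolute constant. From the explicit kernels we get
\begin{equation}\label{source}
|\nabla v^\cA(z)|\leq C|z|^{-2},\qquad|\nabla w_\cA(z)|\leq Cs_\cA|z|^{-3}\qquad\text{for }|z|\geq\ell/2.
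\end{equation}

\smallskip
\emph{Step 1: smoothing.} Fix a radial $\chi_0\in C_c^\infty(B(0,1/16))$ with $\int\chi_0=1$ and $\int|z|^2\chi_0=0$, and let $\chi=\ell^{-3}\chi_0(\cdot/\ell)$. For $j\in\cB$ set $\tilde w_j=\chi*\chi*w_j$, and let $\tilde w=\sum_{j\in\cB}\tilde w_j$. The mean of a biharmonic function $f$ over $\partial B(z,t)$ is $f(z)+t^2\Delta f(z)/6$, and $w_j$ is biharmonic outside $\overline B_j$. Hence $\tilde w_j=w_j$ near $\overline B_i$ for every $i\neq j$. By scaling,
\begin{equation}\label{tildewj}
|\tilde w_j|\leq C\ell^{-2}s_j,\qquad|\nabla\tilde w_j|\leq C\ell^{-3}s_j\qquad\text{in }\R^3.
\end{equation}

The field $\nabla(\chi*w_\cB)$ is the image of $\sum_{j\in\cB}\chi*\sigma_j$ under a fixed matrix of multipliers as in Theorem~\ref{Stein}. The functions $\chi*\sigma_j$ are bounded by $C\ell^{-3}s_j$ and are supported in the disjoint balls $B(y_j,\ell/4)$. Put $\varrho(z)=\ell+|z|$. Theorem~\ref{Stein}, with $p=8$ and $\beta\in\{0,3/2\}$, gives
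\[
\|\varrho^{3/2}\nabla(\chi*w_\cB)\|_{L^8(\R^3)}\leq C\ell^{-3+3/8}\,\Sigma.
\]
By H\"older's inequality,
\[
\varrho(z)^{3/2}|\nabla\tilde w(z)|\leq C\ell^{-3/8}\|\varrho^{3/2}\nabla(\chi*w_\cB)\|_{L^8(B(z,\ell/16))}.
\]
Using again that the balls $B(y_j,\ell/4)$ are disjoint, we obtain
\begin{equation}\label{CZ}
\sup_{\R^3}\varrho^{3/2}|\nabla\tilde w|+\Big(\sum_{j\in\cB}\big(r_j^{3/2}\sup_{B_j}|\nabla\tilde w|\big)^8\Big)^{1/8}\leq C\ell^{-3}\Sigma.
\end{equation}

\smallskip
\emph{Step 2: the rigidity conditions.} In the balls of $\cA$ we have $\D w_\cA=-\D\tilde w$. Hence $s_\cA\leq C\ell^{-9/2}\Sigma$, by \eqref{CZ}. Near a ball $\overline B_j$ with $j\in\cB$ we have
\begin{equation}\label{local}
v=v^*+w_j-\tilde w_j,\qquad\text{where } v^*=v^\cA+w_\cA+\tilde w.
\end{equation}
Since $\D v=0$ in $B_j$ and the operator $\Gamma$ of a single sphere is invertible,
\[
s_j\leq C\|\D w_j\|_{L^2(B_j)}\leq C\Big(r_j^{-2}+s_\cA r_j^{-3}+\sup_{B_j}|\nabla\tilde w|+\ell^{-3}s_j\Big).
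\]
Multiply by $r_j^{3/2}$, raise to the eighth power, and sum over $\cB$. The separation assumption gives $\sum_{j\in\cB}r_j^{-n}\leq C\ell^{-n}$ for $n=4$ and $n=12$. We find
\[
\Sigma\leq C\big(\ell^{-1/2}+\ell^{-3/2}s_\cA+\ell^{-3}\Sigma\big)\leq C\ell^{-1/2}+C\ell^{-3}\Sigma.
\]
If $\ell_0$ is large enough, it follows that $\Sigma\leq C\ell^{-1/2}$.

\smallskip
\emph{Step 3: the velocities.} We now have $s_\cA\leq C\ell^{-5}$, and $s_j\leq C\ell^{-1/2}r_j^{-3/2}$ for $j\in\cB$. By \eqref{source} and \eqref{CZ},
\begin{equation}\label{grad}
|\nabla\tilde w|\leq C\ell^{-7/2}\varrho^{-3/2}\ \text{ in }\R^3,\qquad|\nabla v^*(z)|\leq C\ell^{-1/2}|z|^{-3/2}\ \text{ for }|z|\geq\ell/2.
\end{equation}
Both fields vanish at infinity. Integrating along rays gives $|\tilde w|\leq C\ell^{-4}$ everywhere and $|v^*|\leq C/\ell$ for $|z|\geq\ell/2$.

For $j\in\cA$ we have $U_j-U_j^\cA=\int(w_\cA+\tilde w)\dd\nu_j=O(\ell^{-4})$. For $j\in\cB$, formulas \eqref{local}, \eqref{self}, and \eqref{tildewj} give
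\[
U_j=\int v^*\dd\nu_j+O\big(\ell^{-5/2}r_j^{-3/2}\big).
\]
This proves \eqref{slow}. Finally, for $|\eta|=1$ the points $y_i+\eta$ and $y_j+\eta$ are joined, outside the open ball $B(0,\min\{r_i,r_j\}-1)$, by a path of length at most $\frac\pi2|y_i-y_j|$. Integrating \eqref{grad} along this path and averaging over $\eta$ proves \eqref{strain}.
\end{proof}

\subsection{Leaving the cloud}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We take $\kappa\geq K$, so that the case $M=1$ follows from Lemma~\ref{lem:pair}. Let $M\geq2$ and $q^\circ\in\cS_R^{1+M}$. Below, $R$ is required to exceed finitely many absolute constants, and this determines $\kappa$. We construct a trajectory in $\cS_2^{1+M}$ from $q^\circ$ to a point covered by Proposition~\ref{prop:far}. This auxiliary trajectory serves only to transport the rank condition, so it need not stay in $\cS_R^{1+M}$.

The motion has three stages. In each of them $|F|\leq C$, and we apply Lemma~\ref{lem:uniform} with some $\ell\geq R/32$. We follow the motion as long as
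\begin{equation}\label{boot}
\frac12<\frac{|y_i(t)-y_j(t)|}{|y_i^\circ-y_j^\circ|}<2\qquad\text{for all distinct }i,j\in\cB,
\end{equation}
and we show that in each stage
\begin{equation}\label{integral}
\int r_j^{-3/2}\dd t\leq CR^{-1/2}\qquad\text{for all }j\in\cB.
\end{equation}
By \eqref{strain}, the logarithm of the ratio in \eqref{boot} is then $O(1/R)$. For large $R$, a continuity argument shows that \eqref{boot} never fails.

Since $r_j\geq R/32$, estimate \eqref{integral} holds as soon as there is a function $\varphi_j$ such that
\begin{equation}\label{clock}
|\varphi_j|\leq r_j,\qquad\varphi_j(t)-\varphi_j(s)\geq\tfrac12(t-s)-C\quad\text{for }s\leq t.
\end{equation}
Indeed, the time during which $r_j\leq\lambda$ is then at most $4\lambda+C$, and it suffices to sum over $\lambda=2^nR/32$, $n\geq1$.

\smallskip
\emph{Stage 1: approaching a passive particle.} Take $\cA=\{0\}$ and $\ell=R/32$. Apply $F=d_1/r_1$ until $\min_{j\geq1}r_j=R/32$. By \eqref{slow}, we have $\dot x=F+O(1/R)$ and $\dot y_j=O(1/R)$ for $j\geq1$. Thus $\dot r_1=-1+O(1/R)$, and the stage ends in finite time. The functions $\varphi_j=|y_j-y_1|-r_1$ satisfy \eqref{clock}. At the end, relabel the passive particles so that $r_1=R/32$. By \eqref{boot}, $r_j\geq15R/32$ for $j\geq2$.

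\smallskip
\emph{Stage 2: forming the pair.} Take $\cA=\{0,1\}$ and $\ell=R/4$. Apply $F=d_1/r_1$ until $r_1=2K$. By \eqref{slow} and Lemma~\ref{lem:pair}, we have $\dot r_1\leq-1/2$ and $|\dot r_j|\leq2$ for $j\geq2$. The stage therefore lasts at most $R/16$, and $r_j\geq11R/32>\ell$ for $j\geq2$. So Lemma~\ref{lem:uniform} applies throughout, and \eqref{integral} holds.

\smallskip
\emph{Stage 3: moving the pair away.} Take $\cA=\{0,1\}$ and $\ell=R/8$. Consider the shell $\mathcal C=\{d:2K-1\leq|d|\leq2K+1\}$. By Lemma~\ref{lem:pair}, Theorem~\ref{Chow} applies to the isolated pair in $\{|d|>K\}$. By compactness and translation invariance, there is an absolute constant $C_0$ with the following property. For all $d\in\mathcal C$ and $|b|\leq3$, some force with $|F|\leq C_0$ steers the isolated pair in unit time from $(x,d)$ to $(x+b,2Ke_1)$, keeping $|d|>K$. The velocities along this motion are bounded by $C$.

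We call the application of such a force to the whole system a \emph{move}. As long as $r_j\geq\ell$ for $j\geq2$, estimate \eqref{slow} and Gronwall's lemma show that during a move the pair stays within $O(1/R)$ of the isolated pair. In particular $4<r_1\leq C<\ell/8$. The move ends with $d_1\in\mathcal C$, so that another one can follow. For $j\geq2$, the vector $x-y_j$ varies by at most $C$ during the move, and its total increment is $b+O(1/R)$.

It remains to choose $b$. For $z\in\R^3$, let $z^\perp$ be its component orthogonal to $e_1$, and let $\|z\|_*=|z\cdot e_1|+|z^\perp|$. By \eqref{boot}, at the start of a move at most one index $j\geq2$ satisfies $\|x-y_j\|_*<R/4$. We take
\[
b=e_1+2\mathbf n,\qquad|\mathbf n|=1,\qquad \mathbf n\perp e_1,
\]
where $(x-y_j)^\perp=|(x-y_j)^\perp|\,\mathbf n$ if such an index exists, and $\mathbf n$ is arbitrary otherwise. For that index, $\|x-y_j+b\|_*\geq\|x-y_j\|_*+1$. So $\|x-y_j\|_*$ is larger at the end of the move than at its start. All these norms exceed $R/4$ when the stage begins. By induction on the moves, they stay above $R/4-C$ at all times. Hence $r_j\geq(R/4-C)/\sqrt2>\ell$ for $j\geq2$.

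Each function $\varphi_j=(x-y_j)\cdot e_1$ increases by at least $1/2$ in every move and varies by at most $C$ during it. So it satisfies \eqref{clock}. This proves \eqref{integral}, and the moves can be continued indefinitely.

\smallskip
\emph{Conclusion.} Consider the configurations at the ends of the successive moves. We have $d_1\in\mathcal C$ and $|x-y_2|\to\infty$. By \eqref{boot}, the shape $Y$ stays in a compact set of shapes with disjoint closed balls. Along a subsequence, $(d_1,Y,\theta,\eps)$ therefore converges to a point as in Proposition~\ref{prop:far}. Thus the rank condition holds at some point of the trajectory. The fields $g_k$ are analytic by Lemma~\ref{lem:smooth}, so Theorem~\ref{Nagano} gives the rank condition at $q^\circ$. Since $q^\circ$ is arbitrary, Theorem~\ref{Chow} with $\Omega=\cS_R^{1+M}$ completes the proof.
\end{proof}

\begin{remark}
For $R\geq3/2$ in the far field, and for $R\geq\kappa$ in the full system, any continuous path in $\cS_R^{1+M}$ can be followed with arbitrarily small uniform error and with exact endpoints. It suffices to apply Theorem~\ref{Chow} in a chain of small balls along the path.
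\end{remark}

\begin{remark}
In the same ranges of $R$, controllability holds with any number $N\geq1$ of active particles. For the full system, apply no force to $N-1$ of them and use Theorem~\ref{thm:full} with $N+M-1$ passive particles. For the far-field system of \cite{ZSM}, the fields of the first active particle and their brackets span the directions of that particle and of the passive ones. The other control fields supply the remaining directions.
\end{remark}

\begin{remark}
Proposition~\ref{prop:far} does not require the cluster to be dilute. Consequently, starting from any point of $\cS_\kappa^{1+M}$, the full system can bring $M-1$ passive spheres, without collisions, to any prescribed positions at which they do not touch. To see this, dilate the prescribed cluster until its mutual distances exceed $\kappa$, and place the remaining pair far away, with $|d|>\kappa$. By compactness, the rank condition holds along the whole dilation if the pair is far enough. Theorem~\ref{Chow} then applies in a connected neighborhood of this path, which meets $\cS_\kappa^{1+M}$.
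\end{remark}

\end{document}
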